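# Graphical Lasso: Largest entrywise gap and optimal error exponent for the precision matrix model

Claude

*Autonomous unpublished manuscript*

## 1 Gap and accuracy

We observe $K$ independent categories. Category $k$ supplies $n$ independent $\mathcal N(0,\Sigma^{z_k})$ vectors in $\mathbb R^p$, with uncentered sample covariance $S^k$ and unknown label $z_k\in[r]$. Hu [1] estimates the labels by minimizing

$$Q(z,\{\Theta^l\})=\sum_{k=1}^K \operatorname{tr}(S^k\Theta^{z_k})-\log\det\Theta^{z_k} \tag{1}$$

over labels and precision matrices with fewer than $b$ nonzero entries. For bounded spectra, Theorem 1.1 of [1] states an error exponent of order $n\delta^2/(K^2r^2b^2)$. Here $\delta$ is the smallest squared difference between corresponding entries of two true covariance matrices.

This hypothesis asks all $p^2$ covariance entries to move while the precision matrices stay sparse. We determine how large $\delta$ can be and how much information it forces. Fix $r$ and the spectral bounds, let $a$ be the explicit constant defined below, and suppose $4p\le b\le pe^{\sqrt{a\log p}}$.

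- The largest possible gap is $bp^{-2}e^{-2\sqrt{a\log p}}$, within a factor $O(\log p)$.
- For large $n$, the optimal exponent has order $np^2\delta$ when $\delta\le p^{-1-\eta}$ with $\eta>0$ fixed. Closer to the largest gap it exceeds $np^2\delta$ by an unbounded factor, which we compute to leading order in its logarithm.
- The minimizer of (1) attains the optimal exponent up to a constant factor.

Chernoff information is known to govern clustering errors in mixture models [2, 3]. The question here is how small it can be under an entrywise gap. The closest tools are the decay bound of Demko, Moss and Smith [4] and its extensions [5, 6]. These give sparse approximations of the inverse under a bound on bandwidth or maximum degree. The model in [1] bounds only the total number of nonzeros, and this changes the rate. Theorem 1.4 gives the rate for total sparsity up to logarithmic factors; we know of no earlier result of this kind.

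We borrow Chebyshev approximation from [4]. Trading a few vertices for a low-rank error goes back to Valiant [7], and a related tradeoff between depth and size for bounded-coefficient circuits is due to Pudlák [8]. The orthogonal matrix in our construction is the Walsh-quantized baker's map [9]. We do not use the proof in [1], which drops the sparsity constraint and treats $\log\det$ as convex.

**Notations**

1. $0<s<\tau$: fixed spectral bounds. Put $\mu=(\tau+s)/2$ and $h=(\tau-s)/2$. Positive constants $c,C,p_0,R_0$ depend only on $s,\tau$ unless stated otherwise.
2. $q=\dfrac{\sqrt\tau-\sqrt s}{\sqrt\tau+\sqrt s}$, $\ a=2\log(1/q)$, $\ L=\log p$. With $\gamma_0=a/2$ we have $\cosh\gamma_0=\mu/h$.
3. $\mathcal P(p,b)$: the symmetric $p\times p$ matrices $\Theta$ with $sI\preceq\Theta\preceq\tau I$ and at most $b$ nonzero entries. We write $\Sigma=\Theta^{-1}$.
4. $\min_{l\ne l'}\min_{i,j}(\Sigma^l_{ij}-\Sigma^{l'}_{ij})^2$: the *gap* of $\Theta^1,\dots,\Theta^r$.
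5. $\mathcal C(\Theta,\Theta')=\frac12\max_{0\le\alpha\le1}\{\log\det(\alpha\Theta+(1-\alpha)\Theta')-\alpha\log\det\Theta-(1-\alpha)\log\det\Theta'\}$: the Chernoff information of the two centered Gaussian laws.
6. $E_r(\delta)$: the minimum of $\min_{l\ne l'}\mathcal C(\Theta^l,\Theta^{l'})$ over $r$-tuples in $\mathcal P(p,b)$ with gap at least $\delta$. It is $\infty$ if no such tuple exists.
7. $MCR$: the misclassification count of [1]. It is a nonnegative integer, and it is positive exactly when an estimated group meets two true groups.

Along the segment from $\Theta$ to $\Theta'$, the second derivative of $-\log\det$ lies between $\|\Theta-\Theta'\|_F^2/\tau^2$ and $\|\Theta-\Theta'\|_F^2/s^2$. Hence

$$\frac{\|\Theta-\Theta'\|_F^2}{16\tau^2}\le\mathcal C(\Theta,\Theta')\le\frac{\|\Theta-\Theta'\|_F^2}{16s^2}. \tag{2}$$

**Theorem 1.1.** *Let $p\ge p_0$, $b\ge4p$ and $E\in(0,\infty]$. Put*

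$$\nu=\min\{E,\ p,\ be^{-\sqrt{aL}}\},\qquad t=\frac{L}{\log(b/\nu)}\le\sqrt{L/a}.$$

*(i) Every pair in $\mathcal P(p,b)$ with Chernoff information at most $E$ has gap at most*

$$C(1+t)^2\,\frac{\nu q^{2t}}{p^2}.$$

*(ii) For every $r\ge2$, there are $r$ matrices in $\mathcal P(p,b)$ with pairwise Chernoff information at most $E$ and gap at least*

$$\frac{c}{r^2(1+t)^2}\,\frac{\nu q^{2t}}{p^2}.$$

For fixed $r$ and $\eta>0$, the bounds match up to constants whenever $\min\{E,p\}\le bp^{-\eta}$, since then $t\le1/\eta$. In general they differ by a factor $O(\log^2p)$.

*Proof of (i).* Let $\delta$ be the gap. Apply Lemma 2 with $R=p/2$. At least $p^2/2$ pairs lie outside $\mathcal G$, so the left side of (6) is at least $p^2\delta/2$.

If $\nu=be^{-\sqrt{aL}}$, then $t=\sqrt{L/a}$ and $\nu q^{2t}=be^{-2\sqrt{aL}}$. The claim follows from (7).

Otherwise $\nu=\min\{E,p\}$, and $\|\Theta-\Theta'\|_F^2\le C\nu$ by (2) and the spectral bounds. Use (6) with $u_0=\max\{0,\lfloor t\rfloor-1\}$. Its last term is at most $C(1+t)^2q^{2t}\nu$. Every index in its sum satisfies $v\le t$. Since $av+L/v$ decreases on $(0,\sqrt{L/a}\,]$,

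$$q^{2v}R^{-1/v}\le2q^{2t}p^{-1/t}=2q^{2t}\nu/b.$$

Summing over $v$ proves (i).

*Proof of (ii).* We build a core whose inverse moves in every entry, and attach the remaining variables as leaves.

1. **The core.** Let $m$ be the power of two in $[b/\nu,2b/\nu)$. Let $N$ be the largest power of two not exceeding $\max\{1,\nu/24\}$, so that $\nu\le48N$ and $N<p$. Write $N=m^um'$, where $m'$ is a power of two with $1\le m'<m$. Then $u\le\log N/\log m\le t$.

   Take the $m^u\times m^u$ matrix $J$ and the Hadamard matrices $H_m$ from Lemma 3. The matrix $\Pi=(I+H_{m'})/2$ is an orthogonal projector, and all its entries have absolute value at least $1/(8\sqrt{m'})$. Set $\zeta=1/(8(1+t))$. For $0\le\theta\le\zeta h$, define

   $$M=\mu I-(1-3\zeta)hJ,\qquad A_\theta=M\otimes I_{m'}+\theta I\otimes\Pi.$$

   Since $\|J\|\le1$, the spectrum of $A_\theta$ lies in $[s+3\zeta h,\ \tau-2\zeta h]$. Each row of $A_\theta$ has at most $3m$ nonzeros. Also

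   $$A_\theta^{-1}=M^{-1}\otimes(I-\Pi)+(M+\theta I)^{-1}\otimes\Pi,\qquad \frac{d}{d\theta}A_\theta^{-1}=-(M+\theta I)^{-2}\otimes\Pi.$$

   Write $M+\theta I=(1-3\zeta)h(\cosh\gamma\,I-J)$. Then $\gamma_0\le\gamma\le\gamma_0+C\zeta$, so $e^{-\gamma t}\ge cq^t$. Because $m\ge e^{\sqrt{aL}}$, Lemma 3 applies for $p\ge p_0$. Moreover $(1+t)/(1+u)\le1+t-u\le Ce^{\gamma(t-u)}$. Therefore

   $$\Big|\frac{d}{d\theta}(A_\theta^{-1})_{ij}\Big|\ge c(1+t)q^tN^{-1/2}\qquad\text{for all }i,j. \tag{3}$$

2. **The leaves.** Let $W$ be a $(p-N)\times N$ matrix with exactly one nonzero in each row and at most $p/N$ in each column. All its nonzeros equal $w>0$, where $w^2=\zeta h^2N/(3\mu^2p)\le1$. Then $W^\top W$ is diagonal and $\|W\|^2\le\zeta h^2/(3\mu^2)$. Define

   $$\Theta_\theta=\begin{pmatrix}A_\theta+\mu W^\top W&-\mu W^\top\\-\mu W&\mu I\end{pmatrix}.$$

   Its quadratic form at $(x,y)$ is $x^\top A_\theta x+\mu\|y-Wx\|^2$. We have

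   $$\big|\mu\|y-Wx\|^2-\mu\|y\|^2\big|\le\frac h2\|y\|^2+\frac{3\mu^2}{h}\|Wx\|^2\le\frac h2\|y\|^2+\zeta h\|x\|^2.$$

   Thus the spectrum of $\Theta_\theta$ lies strictly between $s$ and $\tau$.

   If $N=1$, the matrix has at most $3p-2$ nonzeros. Otherwise $N\le\nu/24$, and it has at most $3mN+3p<b/4+3p\le b$ nonzeros. So $\Theta_\theta\in\mathcal P(p,b)$, with the strict inequalities required in [1].

3. **The gap.** With $\Gamma=\binom{I}{W}$, block inversion gives

   $$\Sigma_\theta=\Gamma A_\theta^{-1}\Gamma^\top+\operatorname{diag}(0,\mu^{-1}I).$$

   Each row of $\Gamma$ has a single nonzero, equal to $1$ or $w$. By (3), every entry of $d\Sigma_\theta/d\theta$ has absolute value at least

   $$cw^2(1+t)q^tN^{-1/2}\ge cq^t\sqrt N/p.$$

   By continuity, none of these entries changes sign on $[0,\zeta h]$.

   Let $\theta_*=\frac17\min\{h,s\}\,\zeta\sqrt{\nu/N}\le\zeta h$, and take $\Theta^l=\Theta_{l\theta_*/r}$ for $l\in[r]$. The gap is at least $c\theta_*^2q^{2t}N/(r^2p^2)$, which is the claimed bound. Finally, $\|\Theta^l-\Theta^{l'}\|_F^2\le N\theta_*^2\le s^2\nu$, so (2) gives $\mathcal C(\Theta^l,\Theta^{l'})\le E$. ∎

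**Corollary 1.2.** *Fix $r\ge2$ and $\eta>0$, and let $4p\le b\le pe^{\sqrt{aL}}$. The following hold for large $p$, with constants depending on $s,\tau,r,\eta$.*

*(a) The largest gap $\delta_*$ of an $r$-tuple in $\mathcal P(p,b)$ satisfies*

$$\frac{c}{\log p}\le\frac{\delta_*}{bp^{-2}\exp(-2\sqrt{a\log p})}\le C\log p.$$

*(b) Put $y=\log\frac{b}{p^2\delta}$. If $y\ge(2+\eta)\sqrt{aL}$, then*

$$E_r(\delta)=p^2\delta\;e^{at_\delta}\,(2+t_\delta)^{O(1)},\qquad t_\delta=\frac{y-\sqrt{y^2-4aL}}{2a}.$$

*Proof.* Part (a) is Theorem 1.1 with $E=\infty$.

For (b), put $\psi(x)=x+aL/x$. If $x\ge\sqrt{aL}$ and $E=be^{-x}$, then $\nu=E$, $t=L/x$ and $\nu q^{2t}=be^{-\psi(x)}$. Theorem 1.1 therefore gives

$$\begin{aligned}E_r(\delta)&\le be^{-x}&&\text{if }\psi(x)\le y-C\log(2+L/x),\\E_r(\delta)&\ge be^{-x}&&\text{if }\psi(x)> y+C\log(2+L/x).\end{aligned}$$

The larger root of $\psi(x)=y$ is $x_*=L/t_\delta=y-at_\delta$, and $x_*\ge y/2\ge(1+\eta/2)\sqrt{aL}$.

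Take $x_\pm=x_*\pm C_1\log(2+t_\delta)$. Since $t_\delta\le\sqrt{L/a}$, both points exceed $\max\{x_*/2,\ (1+\eta/4)\sqrt{aL}\}$ for large $p$. On that range, $\psi'\ge1-(1+\eta/4)^{-2}$ and $L/x\le2t_\delta$. For a large enough constant $C_1$, the first condition holds at $x_-$ and the second at $x_+$. The result follows from $be^{-x_*}=p^2\delta e^{at_\delta}$. ∎

In the range of (b), $L/y\le t_\delta\le2L/y$. So $E_r(\delta)\asymp p^2\delta$ exactly when $y\gtrsim\log p$. At the other end, $y=\alpha\sqrt{aL}$ with fixed $\alpha>2$ gives

$$\frac{E_r(\delta)}{p^2\delta}=\exp\Big\{\frac{\alpha-\sqrt{\alpha^2-4}}2\sqrt{a\log p}+O(\log\log p)\Big\}.$$

Unbounded degrees are needed to approach $\delta_*$. Suppose two matrices both have maximum degree at most $d\ge2$, and take $u=\lfloor\log(p/8)/\log d\rfloor$. In each row, at least $p/2$ entries lie at distance more than $u$ in both graphs. Truncating the series (4) at degree $u$ gives $p^2\delta\le Cpq^{2u}$, so $\delta\le Cp^{-1-a/\log d}$. For fixed $d$, this is smaller than $\delta_*$ by a power of $p$.

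The next theorem identifies $E_r(\delta)$ with the clustering exponent, up to constants.

**Theorem 1.3.** *Let $K>r\ge2$, $\delta>0$, $E_r(\delta)<\infty$ and $\epsilon\in(0,1]$. Take suprema over all labelings with $r$ nonempty groups and all $r$-tuples in $\mathcal P(p,b)$ with gap at least $\delta$. Let $\hat z$ minimize (1) over any set of labelings and positive definite matrices that contains the true parameter. Then*

$$\tfrac14e^{-2nE_r(\delta)}\le\inf_{\tilde z}\sup\mathbb P\big(MCR(\tilde z,z)\ge\epsilon\big)\le\sup\mathbb P\big(MCR(\hat z,z)\ge\epsilon\big)\le e^{CKp^2-cnE_r(\delta)},$$

*where the infimum is over all estimators with at most $r$ groups.*

By (2) and $\|\Sigma-\Sigma'\|_F\le s^{-2}\|\Theta-\Theta'\|_F$, we always have $E_r(\delta)\ge cp^2\delta$. So once $n\ge CK/\delta$, the optimal exponent has order $nE_r(\delta)$, with constants free of $K$ and $r$. The bound in [1] becomes informative only at $n\gtrsim K^2r^2b^2/\delta^2$. We do not claim that the term $Kp^2$ is optimal.

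*Proof.* Write $E=E_r(\delta)$.

1. **Lower bound.** By compactness, some tuple attains $E$, say on the pair $(1,2)$. Consider two labelings with $z_l=l$ for $l\in[r]$ that differ only in whether $z_{r+1}$ is $1$ or $2$. With at most $r$ estimated groups, $MCR=0$ forces the true partition. Every estimator therefore gives a test between the two labelings. Their Hellinger affinity is at least $e^{-nE}$, so Le Cam's inequality shows that one of the two error probabilities is at least $\frac14e^{-2nE}$.

2. **Upper bound.** Since $E\le Cp$, the bound is trivial for $n<2p$. Assume $n\ge2p$, and use $\ell$ and $\rho$ from Lemma 4. Up to a term depending only on the data, $Q=\sum_k\ell(S^k,\Sigma^{z_k})$. Hence

   $$\sum_k\ell(S^k,\hat\Sigma^{\hat z_k})\le Z:=\sum_k\ell(S^k,\Sigma^{z_k}).$$

   If $MCR>0$, two categories $k,k'$ from different true groups share one fitted covariance $\hat\Sigma$. Apply the triangle inequality for $\rho$ along $\Sigma^{z_k},S^k,\hat\Sigma,S^{k'},\Sigma^{z_{k'}}$. Lemma 4(a) gives $\rho(\Sigma^{z_k},\Sigma^{z_{k'}})^2\le CZ$.

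   On the other hand, $(I+\Sigma)^{-1}=I-(I+\Theta)^{-1}$, so

   $$\rho(\Sigma^{z_k},\Sigma^{z_{k'}})\ge(1+\tau)^{-2}\|\Theta^{z_k}-\Theta^{z_{k'}}\|_F\ge c\sqrt E.$$

   An error thus implies $Z\ge cE$. By independence and Lemma 4(b), $\mathbb Ee^{nZ/8}\le e^{CKp^2}$. Markov's inequality completes the proof. ∎

The same arguments settle, up to logarithmic factors, the sparse approximation problem of [4, 5] under total sparsity.

**Theorem 1.4.** *For an integer $R\ge2$, let $e_R(\Theta)$ be the Frobenius distance from $\Theta^{-1}$ to the matrices with at most $R$ nonzeros per row. Every $\Theta\in\mathcal P(p,b)$ satisfies*

$$e_R(\Theta)^2\le Cb\,(\log R)\,e^{-2\sqrt{a\log R}}.$$

*If $R\ge R_0$, $p\ge4R$ and $4p\le b\le pe^{\sqrt{a\log R}}$, then some $\Theta\in\mathcal P(p,b)$ satisfies*

$$e_R(\Theta)^2\ge cb\,(\log R)^{-1}e^{-2\sqrt{a\log R}}.$$

For example, take $b=4p$ and $p$ large. As $\epsilon\to0$, squared error $\epsilon p$ requires $\exp\{(1+o(1))\log^2(1/\epsilon)/(4a)\}$ entries per row in the worst case, and this many suffice. Under bounded maximum degree, a power of $1/\epsilon$ suffices.

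*Proof.* For the upper bound, apply (7) with $\Theta'=sI$ and keep the entries of $\Theta^{-1}$ in $\mathcal G$.

For the lower bound, put $p'=4R$ and $b'=p'b/p$. Corollary 1.2(a) gives a pair in $\mathcal P(p',b')$ with gap

$$\delta'\ge cb'R^{-2}(\log R)^{-1}e^{-2\sqrt{a\log R}}.$$

Repeat each matrix $\lfloor p/p'\rfloor$ times along the diagonal and fill the remainder with $\mu I$. This gives $\Theta,\Theta'\in\mathcal P(p,b)$. In at least $p/2$ rows, $\Sigma-\Sigma'$ has $4R$ entries whose squares are at least $\delta'$. The difference of two approximants has at most $2R$ nonzeros per row. Hence $(e_R(\Theta)+e_R(\Theta'))^2\ge pR\delta'$, and one of the two matrices satisfies the claim. ∎

### Supporting lemmas

We use the Poisson kernel and its derivative in $\gamma>0$:

$$\frac1{\cosh\gamma-\cos\phi}=\frac1{\sinh\gamma}\sum_{v\in\mathbb Z}e^{-\gamma|v|}e^{iv\phi}, \tag{4}$$

$$\frac1{(\cosh\gamma-\cos\phi)^2}=\sum_{v\in\mathbb Z}c_ve^{iv\phi},\qquad c_v=\frac{(|v|+\coth\gamma)e^{-\gamma|v|}}{\sinh^2\gamma}. \tag{5}$$

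**Lemma 1.** *For each integer $u\ge0$, there are polynomials $P_u,\tilde P_u$ of degree at most $u$ with the following property. For all symmetric $A,A'$ with spectra in $[s,\tau]$,*

$$\|A^{-1}-A'^{-1}-P_u(A)+P_u(A')\|_F^2\le C(u+1)q^{2u}\operatorname{rank}(A-A'),$$

$$\|A^{-1}-A'^{-1}-\tilde P_u(A)+\tilde P_u(A')\|_F^2\le C(u+1)^2q^{2u}\|A-A'\|_F^2.$$

*Proof.* Let $T_v$ be the Chebyshev polynomials rescaled to $[s,\tau]$. Put $x=\mu-h\cos\phi$ and $\gamma=\gamma_0$ in (4) and (5). The Chebyshev coefficients of $1/x$ are $O(q^v)$, and those of $1/x^2$ are $O((v+1)q^v)$.

Let $P_u$ be the series of $1/x$ truncated at degree $u$. The identity $A^j-A'^j=\sum_{i<j}A^i(A-A')A'^{\,j-1-i}$ shows that the range of $T_v(A)-T_v(A')$ lies in $\sum_{i<v}A^i\operatorname{range}(A-A')$. This difference has operator norm at most $2$. Its Frobenius norm is therefore at most $2\sqrt{v\operatorname{rank}(A-A')}$. Summing over $v>u$ gives the first bound.

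Let $\tilde P_u$ be an antiderivative of the sum of the terms of degree less than $u$ in the series of $-1/x^2$. Then $f(x)=1/x-\tilde P_u(x)$ has Lipschitz constant at most $C(u+1)q^u$ on $[s,\tau]$. For orthonormal eigenpairs $(\alpha_i,x_i)$ of $A$ and $(\beta_j,y_j)$ of $A'$,

$$\|f(A)-f(A')\|_F^2=\sum_{i,j}(f(\alpha_i)-f(\beta_j))^2\langle x_i,y_j\rangle^2\le\operatorname{Lip}(f)^2\|A-A'\|_F^2.\qquad∎$$

**Lemma 2.** *Let $\Theta,\Theta'\in\mathcal P(p,b)$ and $R\ge2$. There is a set $\mathcal G\subset[p]^2$, containing the diagonal and at most $R$ pairs in each row, such that for every integer $u_0\ge0$,*

$$\sum_{(i,j)\notin\mathcal G}(\Sigma_{ij}-\Sigma'_{ij})^2\le Cb\sum_{v=2}^{u_0+1}vq^{2v}R^{-1/v}+C(u_0+1)^2q^{2u_0}\|\Theta-\Theta'\|_F^2. \tag{6}$$

*In particular,*

$$\sum_{(i,j)\notin\mathcal G}(\Sigma_{ij}-\Sigma'_{ij})^2\le Cb(\log R)e^{-2\sqrt{a\log R}}. \tag{7}$$

*Proof.* Work in the union of the graphs of $\Theta$ and $\Theta'$. Let $d(i)$ be one plus the degree of $i$, so that $\sum_id(i)\le2b$. Define nested sets

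$$V_0=[p],\qquad V_u=\{i:d(i)\le R^{1/(u+1)}\}\quad(u\ge1).$$

Let $\mathcal G$ consist of the diagonal and all pairs joined, for some $u\ge1$, by a path of length at most $u$ inside $V_u$.

We count the pairs in row $i$ as in Kraft's inequality. If $i\notin V_1$, there is only one. Otherwise start a walk at $i$. At each vertex $j$, it picks uniformly among $d(j)$ options: stop, or move to one of the neighbors. It follows a given path of length at most $u$ inside $V_u$ and stops at its end with probability at least $1/R$. So at most $R$ endpoints occur.

Let $\Theta_{(u)}$ be the block diagonal matrix equal to $\Theta$ on $V_u\times V_u$ and to $sI$ on the complementary block. Define $\Theta'_{(u)}$ in the same way. All these matrices have spectra in $[s,\tau]$. Any polynomial of degree at most $u$ in $\Theta_{(u)}$, $\Theta_{(u+1)}$, $\Theta'_{(u)}$ or $\Theta'_{(u+1)}$ vanishes outside $\mathcal G$.

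Put $n_u=|V_u\setminus V_{u+1}|$. The difference $\Theta_{(u)}-\Theta_{(u+1)}$ is supported on $n_u$ rows and $n_u$ columns, so its rank is at most $2n_u$. The same holds for $\Theta'$. We also have

$$\sum_un_uR^{1/(u+2)}\le2b,\qquad\|\Theta_{(u)}-\Theta'_{(u)}\|_F\le\|\Theta-\Theta'\|_F.$$

Now telescope:

$$\Sigma-\Sigma'=\sum_{u<u_0}\big(\Theta_{(u)}^{-1}-\Theta_{(u+1)}^{-1}\big)-\sum_{u<u_0}\big(\Theta'^{-1}_{(u)}-\Theta'^{-1}_{(u+1)}\big)+\big(\Theta_{(u_0)}^{-1}-\Theta'^{-1}_{(u_0)}\big).$$

Apply the first bound of Lemma 1 to each term of the two sums, and the second bound to the last term. The Frobenius norm of $\Sigma-\Sigma'$ outside $\mathcal G$ is at most

$$C\sum_{u<u_0}q^u\sqrt{(u+1)n_u}+C(u_0+1)q^{u_0}\|\Theta-\Theta'\|_F.$$

By Cauchy–Schwarz, the square of the sum is at most $2b\sum_{u<u_0}(u+1)q^{2u}R^{-1/(u+2)}$. This proves (6).

For (7), let $u_0\to\infty$ and put $v_0=\sqrt{(\log R)/a}$. Since $q^{2v}R^{-1/v}\le e^{-2av_0}$, the terms with $v\le2v_0$ contribute at most $4v_0^2e^{-2av_0}$. The others contribute at most $\sum_{v>2v_0}ve^{-av}\le C(1+v_0)e^{-2av_0}$. ∎

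**Lemma 3.** *For $m$ a power of two, let $H_m$ be the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, with entries $\pm m^{-1/2}$, and $H_1=1$. On $(\mathbb R^m)^{\otimes u}$ define the orthogonal map*

$$B(x_1\otimes\cdots\otimes x_u)=x_2\otimes\cdots\otimes x_u\otimes H_mx_1,$$

*with $B=1$ if $u=0$. Put $J=(B+B^\top)/2$, which has at most $2m$ nonzeros per row. If $\gamma>0$ and $m\ge100e^{2\gamma}$, then every entry of $(\cosh\gamma\,I-J)^{-2}$ has absolute value at least*

$$\frac{(u+1)e^{-\gamma u}}{2\sinh^2\gamma}\,m^{-u/2}.$$

*Proof.* The case $u=0$ follows from $\cosh\gamma-1\le\sinh\gamma$. Let $u\ge1$.

For $0\le v\le u$, the map $B^v$ applies $H_m$ to $v$ tensor factors and permutes the factors. Its entries therefore lie in $\{0,\pm m^{-v/2}\}$. Moreover, $B^u=H_m^{\otimes u}$ has no zero entry, and $B^{2u}=I$.

Put $g_v=\sum_{j\in\mathbb Z}c_{v+2uj}$, so that $g_{-v}=g_v$. By (5),

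$$(\cosh\gamma\,I-J)^{-2}=g_0I+\sum_{v=1}^{u-1}g_v(B^v+B^{-v})+g_uB^u.$$

Each entry thus has the form $\sum_{v=0}^u\xi_v\omega_v$, where $\omega_v=g_vm^{-v/2}$, the $\xi_v$ are integers with $|\xi_v|\le2$, and $\xi_u=\pm1$.

Since $c_{v+1}\le2e^\gamma c_v$ for every $v\in\mathbb Z$, we have $\omega_{v+1}\le\omega_v/5$. If $v$ is the first index with $\xi_v\ne0$, the entry has absolute value at least

$$\omega_v\Big(1-2\sum_{j\ge1}5^{-j}\Big)=\frac{\omega_v}2\ge\frac{\omega_u}2\ge\frac{c_um^{-u/2}}2.$$

The claim follows because $\coth\gamma\ge1$. ∎

**Lemma 4.** *Let $\varphi(x)=x-1-\log x$. For positive definite $A,A'$, put*

$$\ell(A,A')=\operatorname{tr}\varphi(A'^{-1/2}AA'^{-1/2}),\qquad\rho(A,A')=\|(I+A)^{-1}-(I+A')^{-1}\|_F.$$

*(a) We have $\rho(A,A')^2\le C\ell(A,A')$.*

*(b) If $S$ is the sample covariance of $n\ge2p$ independent $\mathcal N(0,\Sigma)$ vectors, then $\mathbb Ee^{n\ell(S,\Sigma)/8}\le e^{Cp^2}$.*

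*Proof.* (a) Write $A=A'^{1/2}\Lambda A'^{1/2}$. Suppose $j$ eigenvalues of $\Lambda$ lie outside $[1/2,2]$. Replace them by $1$ to obtain $\tilde\Lambda$, and put $\tilde A=A'^{1/2}\tilde\Lambda A'^{1/2}$.

The matrix $(I+A)^{-1}-(I+\tilde A)^{-1}$ has rank at most $j$ and operator norm at most $1$, so $\rho(A,\tilde A)^2\le j$. Next,

$$(I+\tilde A)^{-1}-(I+A')^{-1}=\big[(I+\tilde A)^{-1}A'^{1/2}\big](I-\tilde\Lambda)\big[A'^{1/2}(I+A')^{-1}\big].$$

Both bracketed factors have operator norm at most $1$, using $A'\preceq2\tilde A$ for the first. Hence $\rho(A,A')^2\le2j+2\|I-\tilde\Lambda\|_F^2$. This is at most $C\ell(A,A')$, because $\varphi(x)\ge c\min\{1,(x-1)^2\}$.

(b) Bartlett's decomposition gives, in distribution,

$$n\ell(S,\Sigma)=\sum_{i>j}G_{ij}^2+\sum_{i=1}^pn\varphi(Y_i/n),$$

with independent $G_{ij}\sim\mathcal N(0,1)$ and $Y_i\sim\chi^2_{f_i}$, where $f_i=n-i+1\ge n/2$. We have

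$$n\varphi(Y_i/n)\le n\varphi(Y_i/f_i)+n\log(n/f_i)\le2f_i\varphi(Y_i/f_i)+2p.$$

The chi-square Chernoff bound $\mathbb P(f_i\varphi(Y_i/f_i)\ge2x)\le2e^{-x}$ gives $\mathbb Ee^{f_i\varphi(Y_i/f_i)/4}\le3$. Also $\mathbb Ee^{G_{ij}^2/8}=2/\sqrt3$. Multiplying these bounds proves (b). ∎
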